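# Matrix Completion with False Edges: The Computational Price of Unreliable Graph Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a bounded rank-$r$ matrix from $N$ noisy entries, given similarity graphs on its rows and columns. The graphs are arbitrary, and $k$ edges of each are false, at unknown and adversarial locations. Let $d$ count the low frequencies of the graphs, and let $\varepsilon$ be the roughness of the matrix along the true edges. Up to logarithmic factors, unlimited computation achieves mean squared error $\varepsilon+r(d+k)/N$. We give a polynomial-time algorithm whose error exceeds this by

$$\min\Big\{\frac{k^2}{N},\Big(\frac{k^{3/2}}{N}\Big)^{4/5},\Big(\frac{rk}{N}\Big)^{2/3}\Big\}+\min\Big\{\frac{k\sqrt d}{N},\Big(\frac{r\sqrt{kd}}{N}\Big)^{2/3}\Big\}.$$

We prove that this entire expression is necessary for estimators of polylogarithmic degree. Under the planted clique conjecture, no polynomial-time algorithm improves the term $k^2/N$ or the exponent $2/3$. False edges therefore create a gap between statistical and computational complexity, which disappears when their locations are revealed. The algorithm needs no incoherence or conditioning assumption, and its sample complexity depends only logarithmically on the size of the matrix.

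## 1. Introduction

Low-rank matrix completion estimates a matrix $X_\star\in\mathbb R^{m\times n}$ of rank $r$ from a small sample of its entries. Without further information, the sample size must grow linearly with $m+n$. In recommender systems and similar applications one also has graphs $G_1$ and $G_2$ that join similar rows and similar columns. These graphs should permit a much smaller sample, but they usually contain false edges.

Wang et al. (2025) identify three needs in this setting: using long-range similarity, tolerating false edges, and proving statistical and computational guarantees. They measure smoothness with the resolvents $\mathcal A=(I+\lambda L_1)^{-1}$ and $\mathcal B=(I+\lambda L_2)^{-1}$ of the graph Laplacians, and build a preconditioned gradient method from them. Their exact recovery theorem still requires order $m+n$ observations or more, and their evidence of robustness is experimental. This leaves a basic question open: *how much does a false edge cost an efficient algorithm?*

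We answer this question for mean squared error. Suppose that each resolvent has at most $d$ eigenvalues above $1/2$, and that $X_\star$ has roughness at most $\varepsilon$ once $k$ unknown edges are removed from each graph. Put

$$\Gamma_1=\min\Big\{\frac{k^2}{N},\Big(\frac{k^{3/2}}{N}\Big)^{4/5},\Big(\frac{rk}{N}\Big)^{2/3}\Big\},\qquad 
\Gamma_2=\min\Big\{\frac{k\sqrt d}{N},\Big(\frac{r\sqrt{kd}}{N}\Big)^{2/3}\Big\},$$

$$\rho_{\rm stat}=\varepsilon+\frac{r(d+k)}{N},\qquad \rho_{\rm comp}=\rho_{\rm stat}+\Gamma_1+\Gamma_2. \tag{1}$$

Our contributions are the following.

1. **Algorithmically**, we attain $\rho_{\rm comp}$, up to logarithmic factors, in polynomial time on every pair of graphs. The method orders the vertices so that each false edge produces only logarithmically many jumps, and then estimates the matrix scale by scale.

2. **Theoretically**, we prove a matching lower bound for low-degree estimators, jointly in $r,d,k,\varepsilon$ and $N$. The unrestricted minimax rate is $\rho_{\rm stat}$. For fixed $r$ and $d$ and $\varepsilon=0$, the two rates are $\min\{k^2/N,(k/N)^{2/3}\}$ and $k/N$. Their ratio can reach $N^{1/4}$.

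3. **For general algorithms**, we show that the planted clique conjecture implies a polynomial gap, already for rank one and path graphs.

Section 2 describes the algorithm, Section 3 states the guarantees and lower bounds, and Section 4 concludes. The proofs are in the supplemental material.

### 1.1. Relevant Literature

**1.1.1. Matrix completion with side information.** Laplacian regularization was developed by Kalofolias et al. (2014), Rao et al. (2015) and Dong et al. (2021). For graphs drawn from stochastic block models, efficient algorithms reach the information-theoretic sample complexity up to constants or better (Ahn et al. 2018, Zhang et al. 2022). Herbster et al. (2020) treat arbitrary graphs in an online binary model. Their bounds multiply a cut size by a resistance radius, which is of order $n$ on a path. Yang and Ma (2026) obtain sample sizes governed by the dimension of given incoherent features. Their features are fixed in advance, so any misspecification remains in the error.

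**1.1.2. Signals on graphs.** Reduction of a graph to a path is used by Herbster et al. (2008), Cesa-Bianchi et al. (2013) and Padilla et al. (2018). Fan and Guan (2018) efficiently denoise piecewise constant vectors on arbitrary graphs. Our ordering handles spectral smoothness and unknown false edges together. It combines correlated sampling (Kleinberg and Tardos 2002), a maximal inequality for reversible chains (Lyons and Zheng 1988, Naor et al. 2006), and stable lotteries from voting theory (Cheng et al. 2019, Jiang et al. 2020).

**1.1.3. Computational limits.** The closest lower bounds concern fully observed matrices in Gaussian noise. Ma and Wu (2015) derive the hardness of sparse low-rank problems from planted clique. Our reduction transfers their phenomenon to graph information, using cloning in the manner of Hajek et al. (2015) and Brennan et al. (2018). Our low-degree bound uses the cumulant method of Schramm and Wein (2022). Even et al. (2025) refine that method for sparse clustering with many groups, and our pairing argument is related to theirs.

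To our knowledge, neither the rate $\rho_{\rm comp}$ nor a computational barrier caused by false edges was known.

### 1.2. Notation

The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. We write $\ell=\log(3mnN)$, $x\wedge y=\min\{x,y\}$, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. The loss is
$$\mathrm{err}(X)=\|X-X_\star\|_F^2/(mn).$$
Graphs are undirected, with edge weights in $[1,w_{\max}]$. Running times count real arithmetic operations and may depend polynomially on $m,n,N,w_{\max}$. A *gap* of an ordering is the space between two consecutive elements.

## 2. Algorithm

We observe $N$ independent copies of $(I,J,y)$, where $(I,J)$ is uniform on $[m]\times[n]$, $|y|\le1$, and $\mathbb E[y\mid I,J]=(X_\star)_{IJ}$. Noiseless observations are a special case. The algorithm has integer parameters $r,d\ge1$ and $k\ge0$.

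### 2.1. Robust Graph Ordering

We describe the procedure for a graph $G$ on $[m]$. Let its Laplacian $L$ have eigenvalues $\gamma_1\le\dots\le\gamma_m$, and let $\bar w$ be its largest weighted degree. If $d\ge m$, use any ordering and mark every gap. Otherwise our assumptions will give $\gamma_{d+1}>0$, and we proceed as follows.

*Step 1: walks with few endpoints.* Set
$$T=\Big\lceil\frac{4\bar w\log m}{\gamma_{d+1}}\Big\rceil,\qquad P=\Big(I-\frac{L}{2\bar w}\Big)^{T},\qquad h(z)=\max_iP_{iz},\qquad H=\sum_zh(z).$$
Thus $P$ is the $T$-step kernel of the lazy random walk. Draw one shared sequence of independent pairs $(z,u)$, with $z\sim h/H$ and $u$ uniform on $[0,1]$. Vertex $i$ takes as its endpoint the first $z$ with $uh(z)\le P_{iz}$. Let $R$ be the set of endpoints taken. For each $i$, sample a $T$-step lazy walk $\omega_i$ from $i$, conditioned on its endpoint.

*Step 2: merging.* Start with singleton clusters, each its own representative. While the set $S$ of representatives has more than $4|R|$ elements, do the following.

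- Draw a meeting set $M$ as described below.
- Stop each $\omega_x$, $x\in S$, at its first visit to $M\cup R$.
- Merge the clusters whose walks stop at the same vertex, concatenating their orderings.
- Choose each new representative among the old ones, with probability proportional to the sizes of their clusters.

To draw $M$, put $g_\tau$ and $M_\tau$ as follows for $\tau=1,\dots,\lceil m\log m\rceil$. The set $M_\tau$ consists of $\lceil|S|/4\rceil$ independent vertices with law $q_\tau(v)\propto\prod_{\tau'<\tau}(1+g_{\tau'}(v))$. The number $g_\tau(v)$ is the fraction of walks $\omega_x$, $x\in S$, that visit $v$ strictly before any visit to $M_\tau$. Return $M_\tau$ for a uniformly random $\tau$.

*Step 3: output.* Concatenate the final clusters and *mark* the gaps between them.

### 2.2. Multiscale Blocks

Let $C_0$ be the constant in Theorem 1 below, and set
$$k'=\lceil C_0\ell k\rceil,\qquad K=\lceil C_0\ell(d+k)\rceil,\qquad a_i=2^{i+1}K.$$
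Cut the ordered rows at the marked gaps and after every $\lceil m/K\rceil$ positions. The normalized indicators of these intervals form the columns of $\Phi_0$.

At each level $i\ge1$, halve every non-singleton interval as evenly as possible. Each split contributes one column to $\Phi_i$: a unit vector supported on that interval, constant on each half, and summing to zero. Together these vectors form an orthonormal Haar basis with $O(\ell)$ levels.

Pad $\Phi_i$ with zero columns so that it has $a_i$ columns. Its columns have disjoint supports. For $i\ge1$, each support has size at most $8m/a_i$. Construct $\Psi_j$ in the same way from the ordered columns, and put
$$\Theta_{ij}=\Phi_i^\top X_\star\Psi_j/\sqrt{mn}.$$
Each observation gives a matrix $Z=\sqrt{mn}\,y\,\Phi_i^\top e_Ie_J^\top\Psi_j$. With $\Theta=\Theta_{ij}$, it satisfies

$$Z\text{ has at most one nonzero entry},\qquad \mathbb EZ=\Theta,\qquad \mathbb EZ_{uv}^2\le1\ \text{ for all }u,v. \tag{2}$$

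### 2.3. Block Estimates

Consider an $a\times b$ block with $a\ge b$, transposing if necessary. Let $s$ and $t$ be budgets for its numbers of significant rows and columns. The budget is $2K$ at level $0$ and $k'$ at every other level. We use four estimates. Each stage of an estimate uses a fresh constant fraction of the sample, and the result is projected onto the unit Frobenius ball.

**Zero.** Return $0$.

**Threshold.** Estimate each entry by the median of $C\ell$ batch means. Set to zero those of absolute value at most $2\eta_0$, where $\eta_0=C\sqrt{\ell/N}$.

**Gram.** Put $\nu=\sqrt{ab}/N$, and replace $Z$ by $0$ whenever $\|Z\|_F>N\sqrt\nu$. Let $Y_1,Y_2$ be the means of two batches of these matrices. Let $\widehat V$ contain the top $r\wedge b$ eigenvectors of $Y_1^\top Y_2+Y_2^\top Y_1$. Apply Threshold to fresh, untruncated samples $Z\widehat V$, and multiply the result by $\widehat V^\top$.

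**Screen.** Estimate each squared row norm by the median of $C\ell$ inner products between independent batch means of that row. Keep the $s$ rows with the largest estimates. If $t<b$, keep $t$ columns of this submatrix in the same way. Apply Gram, with full budgets, to what remains, and return zero elsewhere.

Gram follows the idea of removing the diagonal bias from an unbalanced Gram matrix (Montanari and Sun 2018, Cai et al. 2021). Screen is a form of diagonal thresholding (Johnstone and Lu 2009).

> **Algorithm 1 (Robust multiscale completion).**
> **Input:** $G_1,G_2$, the observations, and $r,d,k$.
> 1. Reserve half of the observations for validation.
> 2. Order both graphs as in Section 2.1. If either ordering has more than $K$ marks, take the zero matrix as the candidate and go to step 5.
> 3. In each block, use the estimate with the smallest applicable bound in Theorem 2. For Zero, use the bound (7).
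> 4. Form the candidate $\sqrt{mn}\sum_{i,j}\Phi_i\widehat\Theta_{ij}\Psi_j^\top$ and clip its entries to $[-1,1]$.
> 5. Run steps 2–4 a total of $\lceil2\ell\rceil$ times, with independent orderings.
>
> **Output:** the candidate $\widehat X$ with the least squared validation loss.

## 3. Theoretical Analysis

We measure graph quality with the higher-order quadratic form of Wang et al. (2025), evaluated after the false edges have been removed.

**Definition 1 (Graph quality with false edges).** A triple $(X_\star,G_1,G_2)$ belongs to $\mathcal C(r,d,k,\varepsilon)$ if $X_\star\in[-1,1]^{m\times n}$ has rank at most $r$, and there are $\lambda_i\ge0$ and sets $F_i$ of at most $k$ edges of $G_i$ such that:

1. the matrix $(I+\lambda_iL_{G_i})^{-1}$ has at most $d$ eigenvalues larger than $1/2$, for $i=1,2$;
2. with $\mathcal A_F=(I+\lambda_1L_{G_1-F_1})^{-1}$ and $\mathcal B_F=(I+\lambda_2L_{G_2-F_2})^{-1}$,
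$$\operatorname{tr}\big(X_\star^\top(I-\mathcal A_F)X_\star\big)+\operatorname{tr}\big(X_\star(I-\mathcal B_F)X_\star^\top\big)\le\varepsilon mn.$$

The *worst-case risk* of an estimator is the supremum of $\mathbb E\,\mathrm{err}$ over this class and over admissible laws of $y$.

The definition covers arbitrary edits. Inserting, deleting or reweighting $k$ edges per graph takes $\mathcal C(r,d,0,\varepsilon)$ into $\mathcal C(r,d+k,k,\varepsilon)$. Indeed, each Laplacian changes by rank at most $k$, and removing edges can only decrease the form $I-\mathcal A$.

It also covers the $\psi$-smoothness of Wang et al. (2025), with $k=0$ and $\varepsilon=2r\sqrt{\psi/(m\wedge n)}$. In the eigenbases of $\mathcal A$ and $\mathcal B$, one sees that each trace is at most
$$\langle X_\star,X_\star-\mathcal AX_\star\mathcal B\rangle\le\sqrt r\,\|X_\star\|_F\|X_\star-\mathcal AX_\star\mathcal B\|_{\rm op}.$$

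The first theorem shows that the ordering makes a smooth matrix nearly piecewise constant, although it is computed without knowledge of the matrix or the false edges.

**Theorem 1 (Property of the ordering).** *Suppose that $(I+\lambda L_G)^{-1}$ has at most $d$ eigenvalues larger than $1/2$. Fix a matrix $X$ with $m$ rows and a set $F$ of at most $k$ edges, and let $\mathcal A_F=(I+\lambda L_{G-F})^{-1}$. With probability at least $3/4$, the ordering has at most $C_0\ell d$ marked gaps, and there are at most $C_0\ell k$ further gaps, called hidden, such that*
$$\|(I-\Pi)X\|_F^2\le C_0\ell^3\operatorname{tr}\big(X^\top(I-\mathcal A_F)X\big).$$
*Here $\Pi$ averages over the intervals cut out by the marked and hidden gaps.*

It follows that every block is close to a low-rank matrix with few nonzero rows and columns. The next theorem treats such blocks.

**Theorem 2 (Accuracy of the block estimates).** *Assume (2), with $a\ge b$, $\log a\lesssim\ell$ and $N\ge C\ell$. Let $\Theta=\Theta^\circ+\Delta$, where $\|\Theta\|_F,\|\Theta^\circ\|_F\le1$. Suppose that $\Theta^\circ$ has rank at most $r$, at most $s$ nonzero rows and at most $t$ nonzero columns. Then $\mathbb E\|\widehat\Theta-\Theta\|_F^2\lesssim\|\Delta\|_F^2+1/N+\mathcal E$, where:*

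| Estimate | $\mathcal E$ |
|---|---|
| Zero | $\lVert\Theta^\circ\rVert_F^2$ |
| Threshold | $\ell st/N$ |
| Gram | $\ell^2r(\sqrt{ab}+s)/N$ |
| Screen, if $s\le b$ and $t\in\{s,b\}$ | $\ell^2(s\sqrt b+rt)/N$ |

Summing over the blocks gives the upper half of our main result.

**Theorem 3 (Polynomial-time rate).** *Algorithm 1 runs in polynomial time. On every instance in $\mathcal C(r,d,k,\varepsilon)$,*
$$\mathbb E\,\mathrm{err}(\widehat X)\lesssim\ell^3\varepsilon+\ell^6\Big(\frac{r(d+k)}N+\Gamma_1+\Gamma_2\Big).$$

As a benchmark, the terms $\Gamma_1$ and $\Gamma_2$ can be avoided when time is unlimited.

**Proposition 1 (Unrestricted rate).** *Some estimator has worst-case risk $O(\ell^5\rho_{\rm stat})$. If $m=n\ge N$, $r\le d+k$ and $\varepsilon\le1$, every estimator has worst-case risk at least $c(1\wedge\rho_{\rm stat})$.*

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_N$. The coefficients may depend arbitrarily on the graphs and the sampled positions. Polylogarithmic degree is a standard proxy for polynomial time (Schramm and Wein 2022). The lower half of our main result needs no unproved hypothesis.

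**Theorem 4 (Matching low-degree lower bound).** *Let $D\ge1$, $r\le d+k$, $\varepsilon\le1$ and $m=n\ge CD^5N$. Every estimator of degree $D$ has worst-case risk over $\mathcal C(r,d,k,\varepsilon)$ at least*
$$cD^{-5}(1\wedge\rho_{\rm comp}).$$

For the last result, recall the *planted clique conjecture*. Fix $\beta<1/2$ and a sequence $\kappa\le M^\beta$. The conjecture says that no randomized polynomial-time test distinguishes $G(2M,1/2)$ from the same graph with a planted $\kappa$-clique, with total error probability tending to zero.

**Theorem 5 (Lower bound for all efficient algorithms).** *Assume the planted clique conjecture. Fix $\theta\in(0,1/4)$ and $\delta>0$, and let $k=\lfloor N^\theta\rfloor$ and $m=n=N^2$. No randomized polynomial-time estimator has worst-case risk over $\mathcal C(1,1,k,0)$ at most $N^{-\delta}k^2/N$ for all large $N$.*

Letting $\theta$ approach $1/4$ shows that no efficient algorithm has a guarantee of order $(k/N)^{2/3+\delta}$. Since the class grows with $k$, a polynomial gap persists for every $k=N^\theta$ with $0<\theta<1/2$.

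**Remark 1 (Regimes).** Take $d=1$, $\varepsilon=0$, $r\le k$ and $rk\le N$. The unrestricted rate is $rk/N$, while $\rho_{\rm comp}$ has four regimes.

| Regime | Order of $\rho_{\rm comp}$ |
|---|---|
| $k\le N^{1/4}$ | $k^2/N$ |
| $k>N^{1/4}$ and $r\le(k^4/N)^{1/5}$ | $(rk/N)^{2/3}$ |
| $k>N^{1/4}$ and $(k^4/N)^{1/5}\le r\le(kN)^{1/5}$ | $(k^{3/2}/N)^{4/5}$ |
| $k>N^{1/4}$ and $r\ge(kN)^{1/5}$ | $rk/N$, so there is no gap |

**Remark 2 (Source of the gap).** If the false edges are revealed, deleting them gives an instance of $\mathcal C(r,d+k,0,\varepsilon)$. Theorem 3 then attains $\rho_{\rm stat}$ in polynomial time. The gap is thus due entirely to not knowing where they are. It is also a cost of high accuracy: for any fixed target error above the roughness floor, $r(d+k)\,\mathrm{polylog}(mn)$ observations suffice.

**Remark 3 (Adaptivity).** The parameters need not be known. One may include the candidates for all $r,d,k\le N$ in the validation step, skipping values of $d$ with $\gamma_{d+1}=0$. By Lemma 4 below, Theorem 3 then holds simultaneously for all parameters.

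## 4. Conclusions

We gave a polynomial-time method for matrix completion with arbitrary graphs and adversarial false edges, together with a matching low-degree lower bound. With unlimited computation, a false edge costs about $r$ degrees of freedom. An efficient method can be forced to pay polynomially more.

Optimality over the full parameter range is proved against low-degree estimators, while the planted clique reduction gives the sharp rate for rank one and $k<N^{1/4}$. The lower bounds are worst-case over graphs and use noisy observations. Whether the gap survives without noise remains open.

---

# Supplemental Material

Five technical lemmas are stated where they are used and proved at the end.

## A. Implementation and Computational Complexity

A unit Laplacian eigenvector with positive eigenvalue has an entry of size at least $m^{-1/2}$. It also has an entry of the opposite sign in the same component. Cauchy–Schwarz along a path between them gives $\gamma_{d+1}\ge m^{-2}$, so $T$ is polynomial.

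A conditioned walk can be sampled step by step from powers of the lazy kernel. The number of draws in Step 1 has an exponential tail by the proof of Lemma 1, so it can be capped at a polynomial with negligible failure probability. Step 2 has $O(\ell)$ rounds, as shown below. The remaining work consists of medians, sorting and eigendecompositions of polynomial size.

## B. Proof of Theorem 1

The case $d\ge m$ is immediate, so let $d<m$. Then $\lambda\gamma_{d+1}\ge1$. Since $\gamma_{d+1}\le2\bar w$, we have $T\le8\lambda\bar w\log m$.

Put $f=\mathcal A_FX$, with rows $f(i)$, and $\mathcal R=\operatorname{tr}(X^\top(I-\mathcal A_F)X)$. From $0\preceq\mathcal A_F\preceq I$ and $\lambda\mathcal A_FL_{G-F}\mathcal A_F=\mathcal A_F-\mathcal A_F^2$ we get

$$\|X-f\|_F^2\le\mathcal R,\qquad \lambda\operatorname{tr}(f^\top L_{G-F}f)\le\mathcal R. \tag{3}$$

Let $o(i)$ be the maximum of $\|f(v)-f(i)\|$ over the vertices $v$ that $\omega_i$ visits before it first crosses an edge of $F$.

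**Lemma 1.** *Each $\omega_i$ has the law of the unconditioned lazy walk from $i$, and $\mathbb E|R|\lesssim\ell d$.*

**Lemma 2.** *Fix a round, condition on the walks and all earlier rounds, and fix a vertex $v$. The expected number of walks $\omega_x$, $x\in S$, that visit $v$ strictly before any visit to $M$ is at most $12$.*

**Lemma 3.** $\mathbb E\sum_io(i)^2\lesssim\ell\mathcal R$.

**1. Counting gaps.** A round leaves at most $\lceil|S|/4\rceil+|R|\le3|S|/4$ clusters. Hence the number $J$ of rounds is at most $J_0=\lceil\log_{4/3}m\rceil$. There are at most $4|R|$ marked gaps.

Give the singletons generation $0$, and the clusters formed in round $j$ generation $j$. Every cluster is an interval of the final ordering. Call a cluster of generation $j-1$ *bad* if its representative's stopped walk in round $j$ crosses $F$. Call the parent of a bad cluster *damaged*. The hidden gaps are the ends of all bad and all damaged clusters.

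The walk of a bad cluster visits an endpoint of $F$ strictly before it stops. By Lemma 2, each round has at most $24k$ bad clusters in expectation. The expected number of hidden gaps is therefore at most $96kJ_0$.

**2. A piecewise constant approximation.** Let $C_j(i)$ be the cluster of generation $j$ containing $i$, and let $x_j(i)$ be its representative. Define an anchor $\alpha(i)$ as follows.

- If no $C_j(i)$ is damaged, set $\alpha(i)=x_J(i)$.
- Otherwise take the first $j$ with $C_j(i)$ damaged. If $C_{j-1}(i)$ is bad, set $\alpha(i)=x_{j-1}(i)$. If it is not bad, let $\alpha(i)$ be the vertex at which the walks forming $C_j(i)$ stopped.

Two consecutive vertices with no marked or hidden gap between them lie in exactly the same bad, damaged and final clusters. They therefore have the same anchor. So $f\circ\alpha$ is constant on the intervals that define $\Pi$.

If $C_j(i)$ is not damaged, the walks of $x_{j-1}(i)$ and $x_j(i)$ reach a common vertex without crossing $F$. Thus
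$$\|f(x_{j-1}(i))-f(x_j(i))\|\le o(x_{j-1}(i))+o(x_j(i)).$$
A last step from $x_{j-1}(i)$ to a stopping vertex, when the anchor requires one, costs at most $o(x_{j-1}(i))$. The triangle inequality and Cauchy–Schwarz give

$$\|(I-\Pi)f\|_F^2\le\sum_i\|f(i)-f(\alpha(i))\|^2\le4(J_0+1)\sum_{j=0}^{J_0}\sum_io(x_j(i))^2, \tag{4}$$

where $x_j=x_J$ for $j>J$.

**3. Combination.** Given the walks, the inner sum in (4) is a martingale in $j$, because representatives are chosen in proportion to cluster size. Its expectation is therefore $\mathbb E\sum_io(i)^2$. Lemma 3 and (3) give $\mathbb E\|(I-\Pi)X\|_F^2\lesssim\ell^3\mathcal R$. Apply Markov's inequality to this error and to the two gap counts, allowing failure probability $1/12$ for each. ∎

## C. Proof of Theorem 2

After projection onto the unit ball, the squared error is at most $4$. Events of probability $O(1/N)$ can therefore be ignored. The bound for Zero is immediate.

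**1. Threshold.** Consider any random array with $e^{O(\ell)}$ coordinates, mean $\theta$, and coordinate variances at most $1$. By Chebyshev's inequality and the median trick, all coordinate estimates are within $\eta_0$ of their targets with probability at least $1-1/N$. On this event, coordinate $u$ has squared error at most $9\min\{\theta_u^2,\eta_0^2\}$ after thresholding. If $\theta^\circ$ has at most $p$ nonzero coordinates, the total squared error is at most

$$9p\eta_0^2+9\|\theta-\theta^\circ\|^2. \tag{5}$$

Taking $p=st$ proves the bound.

**2. Gram.** We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $S_i$ be independent centered $a\times b$ matrices of norm at most $B$, with $\|\sum\mathbb ES_iS_i^\top\|_{\rm op}\le v$ and $\|\sum\mathbb ES_i^\top S_i\|_{\rm op}\le v$. Then
$$\mathbb P\Big(\Big\|\sum S_i\Big\|_{\rm op}\ge x\Big)\le(a+b)\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).$$

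Let $Z'$ be the truncated sample and $\Theta'=\mathbb EZ'$. By (2), truncation changes each mean by at most $1/(N\sqrt\nu)$. Hence $\|\Theta'-\Theta\|_F^2\le\nu$. The matrix $\Delta'=\Theta'-\Theta^\circ$ satisfies $\|\Delta'\|_F^2\le2\|\Delta\|_F^2+2\nu$.

Write $Y_i=\Theta'+W_i$. Since $Z'$ has at most one nonzero entry, $\mathbb EZ'Z'^\top\preceq bI$ and $\mathbb EZ'^\top Z'\preceq aI$. The summands of $W_i$ have norm $O(\sqrt\nu)$, and $b/N\le\nu\le a/N$. Apply Bernstein to $W_1$ and to each of its rows. Outside an event of probability $1/N$,
$$\|W_1\|_{\rm op}^2\lesssim\ell^2a/N,\qquad \max_u\|(W_1)_{u:}\|^2\lesssim\ell^2\nu.$$

Condition on such a $W_1$. The summands of $W_1^\top W_2$ have norm $O(\ell\nu)$. The two variance terms are at most a constant times $b\|W_1\|_{\rm op}^2/N$ and $\|W_1\|_F^2/N$, and both are $O(\ell^2\nu^2)$. Outside a further event of probability $1/N$,

$$\|W_1^\top W_2\|_{\rm op}\lesssim\ell^2\nu. \tag{6}$$

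Let $\widehat Q=\widehat V\widehat V^\top$. Let $Q$ be an orthogonal projector of rank $r\wedge b$ with $\Theta^\circ Q=\Theta^\circ$, and let $U$ be an orthonormal basis of the column space of $\Theta^\circ$. Put $W=W_1+W_2$ and $x=\|\Theta^\circ(I-\widehat Q)\|_F$.

The choice of $\widehat V$ gives $\operatorname{tr}(Y_1^\top Y_2(\widehat Q-Q))\ge0$. This trace is the sum of four terms, which satisfy
$$\begin{aligned}
\operatorname{tr}(\Theta'^\top\Theta'(\widehat Q-Q))&=\|\Theta'(I-Q)\|_F^2-\|\Theta'(I-\widehat Q)\|_F^2\le2\|\Delta'\|_F^2-x^2/2,\\
\operatorname{tr}(\Theta^{\circ\top}W(\widehat Q-Q))&\le x\|U^\top W\|_F,\\
\operatorname{tr}(\Delta'^\top W(\widehat Q-Q))&\le\sqrt{2r}\,\|\Delta'^\top W\|_F,\\
\operatorname{tr}(W_1^\top W_2(\widehat Q-Q))&\le2r\|W_1^\top W_2\|_{\rm op}.
\end{aligned}$$
For any fixed matrix $B$, we have $\mathbb E\|B^\top W\|_F^2\lesssim b\|B\|_F^2/N\le\nu\|B\|_F^2$. Using this with $B=U$ and $B=\Delta'$, together with (6), yields
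$$\mathbb Ex^2\lesssim\|\Delta\|_F^2+\ell^2r\nu.$$

Now condition on $\widehat V$. Each entry of $Z\widehat V$ has second moment at most $\sum_v\widehat V_{vj}^2=1$, and $\Theta^\circ\widehat V$ has at most $sr$ nonzero entries. By (5), $\Theta\widehat V$ is estimated with squared error $O(\ell sr/N+\|\Delta\|_F^2)$. The remaining error is $\|\Theta(I-\widehat Q)\|_F^2\le2x^2+2\|\Delta\|_F^2$. This proves the bound.

**3. Screen.** Let $N_0\asymp N/\ell$ be the batch size. A batch mean of row $u$ has covariance at most $I/N_0$. The inner product of two independent batch means thus has mean $\|\Theta_{u:}\|^2$ and variance at most $2\|\Theta_{u:}\|^2/N_0+b/N_0^2$. With probability at least $1-1/N$, all the medians $T_u$ satisfy
$$\big|T_u-\|\Theta_{u:}\|^2\big|\le\tfrac12\|\Theta_{u:}\|^2+\eta_1,\qquad \eta_1=6\sqrt b/N_0.$$

Enlarge the row support of $\Theta^\circ$ to size $s$. Match each discarded row $u$ in this support with a distinct retained row $u'$ outside it. From $T_u\le T_{u'}$ we get $\|\Theta_{u:}\|^2\le3\|\Delta_{u':}\|^2+4\eta_1$. The discarded rows therefore have total squared norm at most $4\|\Delta\|_F^2+4s\eta_1$.

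If columns are also screened, then $t=s\le b$. The same argument loses $O(\|\Delta\|_F^2+\ell s\sqrt s/N)$, which is no larger. The retained $s\times t$ submatrix satisfies (2) and lies within $\|\Delta\|_F$ of a matrix of rank at most $r$. Gram estimates it with expected squared error $O(\|\Delta\|_F^2+\ell^2rt/N)$. ∎

## D. Proof of Theorem 3

We may assume $N\ge r(d+k)$ and $N\ge C\ell$, since $\mathrm{err}(\widehat X)\le4$ always.

**Lemma 4.** *Given $M$ candidates in $[-1,1]^{m\times n}$ that are independent of the validation sample, the selected candidate has expected loss at most $3\min\mathrm{err}+C\log(2M)/N$.*

In each repetition, Theorem 1 holds for both graphs with probability at least $1/2$. Some repetition is therefore successful with probability at least $1-1/N$. The orderings are independent of the observations. By Lemma 4, it suffices to bound the risk for a fixed successful pair.

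**1. Structure of the blocks.** Let $X^\circ=\Pi_1X_\star\Pi_2$. It has rank at most $r$, entries in $[-1,1]$, and $\mathrm{err}(X^\circ)\lesssim\ell^3\varepsilon$. Let $\Theta^\circ_{ij}$ be its blocks. By Parseval's identity, the residuals $\|\Theta_{ij}-\Theta^\circ_{ij}\|_F^2$ sum to $\mathrm{err}(X^\circ)$.

For $i\ge1$, a column of $\Phi_i$ is orthogonal to the columns of $X^\circ$ unless a hidden gap lies inside its support. At most $k'$ columns of $\Phi_i$ have such a gap, and their supports cover at most a fraction $8k'/a_i$ of the rows. The same holds for $\Psi_j$. The budgets of Section 2.3 are therefore valid. Since $X^\circ$ is bounded by $1$,

$$\|\Theta^\circ_{ij}\|_F^2\le\pi_i\pi_j,\qquad \pi_0=1,\qquad \pi_i=8k'/a_i\quad(i\ge1). \tag{7}$$

**2. Cost of one block.** We bound the smallest $\mathcal E$ in Theorem 2, omitting a factor $O(\ell^4)$ and an additive term $r(d+k)/N$. With this convention Gram handles the block $(0,0)$ at no further cost.

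For $i\ge j\ge1$, put $A=a_ia_j$, so that $\sqrt{a_j}\le A^{1/4}$. The four estimates give
$$\min\Big\{\frac{k^2}A,\ \frac{k^2}N,\ \frac{r\sqrt A}N,\ \frac{kA^{1/4}}N\Big\}\le\Gamma_1.$$
The inequality follows from the weighted geometric means
$$\Big(\frac{k^2}A\Big)^{1/3}\Big(\frac{r\sqrt A}N\Big)^{2/3}=\Big(\frac{rk}N\Big)^{2/3},\qquad 
\Big(\frac{k^2}A\Big)^{1/5}\Big(\frac{kA^{1/4}}N\Big)^{4/5}=\Big(\frac{k^{3/2}}N\Big)^{4/5}.$$

For $i\ge1$ and $j=0$, Zero, Gram and Screen give
$$\min\Big\{\frac k{a_i},\ \frac{r\sqrt{a_i(d+k)}}N,\ \frac{k\sqrt{d+k}}N\Big\}\le\min\Big\{\Big(\frac{r\sqrt{k(d+k)}}N\Big)^{2/3},\ \frac{k\sqrt{d+k}}N\Big\}.$$
If $d\ge k$, this is $O(\Gamma_2)$. If $d<k$, it is $O(\Gamma_1)$, because $rk\le N$ implies

$$\min\{k^{3/2}/N,\ (rk/N)^{2/3}\}\le\Gamma_1. \tag{8}$$

To see (8), note that its left side is at most $1\wedge(k^{3/2}/N)$, and hence at most both $k^2/N$ and $(k^{3/2}/N)^{4/5}$.

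**3. Combination.** Blocks with $i<j$ are treated by transposition. Summing over the $O(\ell^2)$ blocks proves the theorem. ∎

## E. Proof of Proposition 1

**1. Upper bound.** For each pair of orderings, enumerate the at most $(mn)^{k'}$ choices of hidden gaps. A choice determines the rows and columns on which each $\Theta^\circ_{ij}$ can be nonzero. Apply Gram to these submatrices, whose sides are at most $2K$, and clip the resulting matrix.

For a successful pair of orderings and the correct choice, the risk is $O(\ell^3\varepsilon+\ell^4rK/N)$. Validation adds $O(\ell(k'+1)/N)$ by Lemma 4.

**2. Graphs used in the lower bounds.** Delete at most $d-1$ fixed edges from the path on $[n]$. For large $\lambda$, the resolvent has at most $d$ eigenvalues above $1/2$. Suppose that the rows of $X$ change across at most $k$ of the remaining edges, and let $F$ be those edges. Then $(I-\mathcal A_F)X=0$. The same construction applies to the columns. In all lower bounds we take $y\in\{-1,1\}$.

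**3. Lower bound.** Split the rows into $s$ nearly equal intervals and the columns into $t$. Let $X$ equal $\pm\alpha$ on each cell, with arbitrary signs and $\alpha\le1/2$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(N\alpha^2/(st))$.

Assouad's lemma (Tsybakov 2009, Theorem 2.12) says that if this divergence is bounded by a constant, every estimator misses a constant fraction of the signs in expectation. So the risk is at least $c\alpha^2$ whenever $\alpha^2\le st/N$.

Taking $s=(d+k)\wedge n$ and $t=r\wedge n$ gives the lower bound $c(1\wedge r(d+k)/N)$, with zero roughness. Taking $s=n$, $t=1$ and $\alpha^2=\varepsilon/4$ on full paths gives $c\varepsilon$. Here the roughness is at most $2\alpha^2$ with $F_1=F_2=\emptyset$. ∎

## F. Proof of Theorem 4

Let $\Gamma=\max\{\Gamma_1,\Gamma_2\}$. By Proposition 1, we may assume $r(d+k)\le N$ and $\Gamma>r(d+k)/N$, and it suffices to prove the bound $cD^{-5}\Gamma$. These assumptions imply

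$$k\ge2,\qquad r^2/N\le\Gamma\le1. \tag{9}$$

**1. The prior.** Fix positive integers $k_1,k_2,p_1,p_2$ with $k_ip_i\le n$. Split the rows into $k_1p_1$ nearly equal intervals, indexed by a *group* $g\in[k_1]$ and a *position* $u\in[p_1]$. Index column intervals likewise by $(h,v)\in[k_2]\times[p_2]$. Draw independent uniform variables
$$u_g\in[p_1],\qquad v_h\in[p_2],\qquad z_g\in[r],\qquad \sigma_g,\,V_{hz}\in\{-1,1\}.$$
On the cell $((g,u),(h,v))$, set
$$X=\tfrac12\,\mathbf 1\{u=u_g\}\,\mathbf 1\{v=v_h\}\,\sigma_gV_{hz_g}.$$
This matrix has rank at most $r$, and every entry has second moment $1/(4p_1p_2)$. Its rows change across at most $2k_1$ gaps, and its columns across at most $2k_2$.

**2. Reduction to cumulants.** The following is a binary version of the bound of Schramm and Wein (2022).

**Lemma 5.** *Let $x,X_1,\dots,X_N$ be random variables in $[-1/2,1/2]$. Given them, let $y_t$ be independent signs with means $X_t$. Every polynomial $f$ of degree at most $D$ satisfies*
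$$\mathbb E(f(y)-x)^2\ge\mathbb Ex^2-\sum_{S\subset[N],\ |S|\le D}2^{|S|}\,\kappa\big(x,(X_t)_{t\in S}\big)^2,$$
*where $\kappa$ denotes the joint cumulant.*

Apply the lemma for fixed sampled positions and a fixed target entry, and then average over both. Let $\kappa_q$ be the joint cumulant of the values of $2X$ at $q$ independent uniform cells. A uniform entry falls in any given cell with probability at most $4/(k_1k_2p_1p_2)$. The resulting factor $4^q$ cancels the factor $4^{-q}$ from the amplitude. Hence the risk averaged over the prior is at least

$$\frac1{4p_1p_2}-\sum_{q=1}^{D+1}(2N)^{q-1}\,\mathbb E\kappa_q^2. \tag{10}$$

Condition on the groups of the $q$ cells. They form a bipartite multigraph with $q$ labelled edges, $n_1$ row vertices and $n_2$ column vertices. If it is disconnected, the variables split into independent families and $\kappa_q=0$. Assume that it is connected, and expand

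$$\kappa_q=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{e\in B}2X_e, \tag{11}$$

where $\pi$ ranges over partitions of the edges. The absolute coefficients sum to at most $q^q$. Each product splits into a position factor, involving $u_g$ and $v_h$, and a sign factor, involving $\sigma$, $z$ and $V$.

**3. Controlling the position factor.** Suppose that a row vertex has degree $\delta$ and meets $j\ge1$ parts of $\pi$. It contributes $p_1^{-j}$ if the positions of its edges agree within each part, and zero otherwise. This agreement has probability $p_1^{-(\delta-j)}$ under uniform positions. The mean square contribution is $p_1^{-\delta-j}\le p_1^{-\delta-1}$. Multiplying over all row and column vertices, the position factor has mean square at most

$$p_1^{-q-n_1}\,p_2^{-q-n_2}. \tag{12}$$

**4. Controlling the sign factor.** This factor vanishes unless every vertex has even degree in every part. We may therefore assume that $q$ is even and $n_1,n_2\le q/2$.

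For a part $B$, the expectation over $V$ is the indicator that each label $z$ occurs an even number of times at each column vertex. In that case the edges of $B$ can be paired so that paired edges have the same column vertex and the same label. We take a union bound over pairings. There are at most $q^{q/2}$ of them for all the parts together.

Fix a pairing, and view each pair as a link between its two row vertices. Define the rank of a set of links as the size of a spanning forest. The labels agree along the links from $B$ with probability $r^{-\operatorname{rank}(B)}$. Rank is subadditive. The product over the parts is therefore at most $r^{-(n_1-n_0)}$, where $n_0$ is the number of components that all the links form on the row vertices.

Contract these $n_0$ components in the original multigraph, and replace each pair of edges by one edge. The result is connected, with $n_0+n_2$ vertices and $q/2$ edges. So $n_0+n_2-1\le q/2$. Put
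$$e_*=\max\{0,\ n_1+n_2-q/2\}.$$
Then $n_1-n_0\ge e_*-1$, and the sign factor is at most

$$q^{q/2}\,r^{1-e_*}. \tag{13}$$

**5. Combination.** There are at most $q^{2q}$ equality patterns for the groups. A pattern with $n_1$ row vertices and $n_2$ column vertices has probability at most $k_1^{n_1-q}k_2^{n_2-q}$. Set
$$A_i=\frac{k_i}{p_i},\qquad \Lambda=\max\Big\{1,A_1,A_2,\frac{A_1A_2}{r^2}\Big\},\qquad \zeta=\frac{N\sqrt\Lambda}{k_1k_2p_1p_2}.$$
We have $e_*\le n_1\wedge n_2$ and $n_1+n_2-e_*\le q/2$. Consequently
$$A_1^{n_1}A_2^{n_2}r^{-2e_*}=\Big(\frac{A_1A_2}{r^2}\Big)^{e_*}A_1^{n_1-e_*}A_2^{n_2-e_*}\le\Lambda^{q/2}.$$
Minkowski's inequality in (11), together with (12) and (13), now gives
$$(2N)^{q-1}\,\mathbb E\kappa_q^2\le\frac{r^2}N\,(2q^5\zeta)^q.$$
The term $q=1$ vanishes. If $\zeta\le1/(4(D+1)^5)$, then $(2q^5\zeta)^q\le4q^{10}\zeta^2\,2^{2-q}$ for $2\le q\le D+1$. In that case (10) is at least

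$$\frac1{4p_1p_2}-C\zeta^2\,\frac{r^2}N. \tag{14}$$

**6. Choice of parameters.** Let $\eta=cD^{-5}$ with $c$ small.

If $\Gamma=\Gamma_1$, take $k_1=k_2=\lfloor k/2\rfloor$ and $p_1=p_2=p=\lceil(\eta\Gamma)^{-1/2}\rceil$. Both graphs are paths. The three terms in $\Gamma_1$ give
$$\zeta=\max\Big\{\frac N{k_1^2p^2},\ \frac N{k_1^{3/2}p^{5/2}},\ \frac N{rk_1p^3}\Big\}\lesssim\eta.$$

If $\Gamma_2>\Gamma_1$, then $d>k$ by (8). Take $k_1=\lfloor k/2\rfloor$, $p_1=\lceil(\eta\Gamma)^{-1}\rceil$, $k_2=d$ and $p_2=1$. The row graph is a path. The column graph has one path on each of the $d$ column intervals. Here $1,A_1\le A_2$, and the two terms in $\Gamma_2$ give
$$\zeta=\max\Big\{\frac N{k_1\sqrt d\,p_1},\ \frac N{r\sqrt{k_1d}\,p_1^{3/2}}\Big\}\lesssim\eta.$$

In both cases $k_ip_i\le N/\eta\le n$, and every draw from the prior lies in $\mathcal C(r,d,k,0)$. By (9) and (14), the risk is at least $\eta\Gamma/16-C\eta^2\Gamma\ge\eta\Gamma/32$. ∎

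## G. Proof of Theorem 5

Let $N=M^2$ and $\kappa=\lfloor k/2\rfloor\le M^{2\theta}$. Given a planted clique instance on $2M$ vertices, let $Y\in\{-1,1\}^{M\times M}$ be the signed adjacency matrix between its two halves. Under the null hypothesis its entries are independent fair signs. Under the alternative they are set to $1$ on a rectangle $S\times S'$. Here $|S|,|S'|\le\kappa$, and both are at least $\kappa/3$ with probability $1-o(1)$.

Divide $[n]\times[n]$ into $M^2$ equal cells and draw $N$ uniform positions. With probability $1-o(1)$, no cell receives more than $b=\lceil3\log N\rceil$ of them.

Put $\alpha=1/(2b)$. Let $P_\alpha$ be the law of $b$ independent signs with mean $\alpha$, and let $P_0$ be uniform. Since $P_\alpha/P_0\le(1+\alpha)^b<2$, the measure $2P_0-P_\alpha$ is a probability law that can be sampled efficiently. For each cell, draw a vector from $P_\alpha$ if its entry of $Y$ is $1$, and from $2P_0-P_\alpha$ otherwise. Use successive coordinates as the observed values in that cell.

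A fair sign produces $P_0$, and a planted entry produces $P_\alpha$. Up to total variation $o(1)$, we have thus simulated our observation model. Under the null, $X_\star=0$. Under the alternative, $X_\star$ equals $\alpha$ on the cells in $S\times S'$ and zero elsewhere. With path graphs, both instances lie in $\mathcal C(1,1,k,0)$.

Under the alternative, $\|X_\star\|_F^2/n^2\ge\tau:=\alpha^2\kappa^2/(9N)$ with probability $1-o(1)$. An estimator with risk at most $N^{-\delta}k^2/N$ has risk $o(\tau)$. By Markov's inequality, the test $\|\widehat X\|_F^2/n^2\ge\tau/4$ would have total error $o(1)$. This contradicts the conjecture. ∎

## Proofs of Technical Lemmas

**Proof of Lemma 1.** A given draw equals $z$ and is accepted by $i$ with probability $P_{iz}/H$. The endpoint of $i$ therefore has law $P_{i:}$, which proves the first claim.

Let $P'$ be the spectral truncation of $P$ to its top $d$ eigenvalues. Then $\|P-P'\|_{\rm op}\le e^{-T\gamma_{d+1}/(2\bar w)}\le m^{-2}$. Among the rows of $P'$, choose a basis of its row space of maximal volume, indexed by $B$. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence
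$$h(z)\le m^{-2}+\sum_{i\in B}|P'_{iz}|.$$
Each row of $P'$ has $\ell_1$ norm at most $2$, so $H\le3d$. More than $s$ draws are needed with probability at most $me^{-s/H}$. Since $|R|$ is at most the number of draws, $\mathbb E|R|\lesssim\ell d$. ∎

**Proof of Lemma 2.** This is the stable lottery argument, implemented with multiplicative weights. Let $s=\lceil|S|/4\rceil$ and $\tau_0=\lceil m\log m\rceil$. Among $s+1$ independent draws from $q_\tau$, a fixed walk visits at most one strictly before all the others. By exchangeability,
$$\mathbb E\langle q_\tau,g_\tau\rangle\le1/(s+1).$$
The total weight starts at $m$ and is multiplied by $1+\langle q_\tau,g_\tau\rangle$ in step $\tau$. Since $1+g\ge2^g$ on $[0,1]$, every vertex $v$ satisfies
$$(\log2)\sum_{\tau\le\tau_0}g_\tau(v)\le\log m+\sum_{\tau\le\tau_0}\langle q_\tau,g_\tau\rangle.$$
Take expectations, divide by $\tau_0$, and use $s+1\le m$. For a uniform $\tau$ we get $\mathbb Eg_\tau(v)\le3/(s+1)\le12/|S|$. ∎

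**Proof of Lemma 3.** Let $(\xi_t)$ be the chain with kernel $Q=I-L_{G-F}/(2\bar w)$ and uniform start. It is stationary and reversible. It can be coupled to agree with the lazy walk on $G$ until that walk first crosses $F$. Hence
$$\mathbb E\sum_io(i)^2\le m\,\mathbb E\max_{t\le T}\|f(\xi_t)-f(\xi_0)\|^2.$$

We follow the forward–backward argument of Naor et al. (2006). Let $g=(Q-I)f$ and
$$D_t=f(\xi_t)-f(\xi_{t-1})-g(\xi_{t-1}),\qquad D_t'=f(\xi_{t-1})-f(\xi_t)-g(\xi_t).$$
These are martingale differences in forward and reversed time, respectively, and
$$2\big(f(\xi_t)-f(\xi_0)\big)=\sum_{s\le t}D_s-\sum_{s\le t}D_s'-g(\xi_t)+g(\xi_0).$$
Each of $D_t$, $D_t'$ and $g(\xi_t)$ has second moment at most
$$v=\mathbb E\|f(\xi_1)-f(\xi_0)\|^2=\frac{\operatorname{tr}(f^\top L_{G-F}f)}{m\bar w}.$$
Apply Doob's inequality to the two martingales, and bound $\max_t\|g(\xi_t)\|^2$ by the sum over $t$. The expected maximum is $O(Tv)$. The bound $T\le8\lambda\bar w\log m$ and (3) finish the proof. ∎

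**Proof of Lemma 4.** For a candidate $X$, the variable $(X_{IJ}-y)^2-((X_\star)_{IJ}-y)^2$ is bounded by $4$ in absolute value. It has mean $\mathrm{err}(X)$ and second moment at most $16\,\mathrm{err}(X)$. By Bernstein's inequality, with probability at least $1-2Me^{-x}$, its validation average is within $\mathrm{err}(X)/2+Cx/N$ of its mean for every candidate. On this event the selected candidate has loss at most $3\min\mathrm{err}+4Cx/N$. Integrate over $x$. ∎

**Proof of Lemma 5.** Realize $y_t=\operatorname{sign}(X_t+U_t)$ with independent $U_t$ uniform on $[-1,1]$. Put
$$h_t=\sqrt2\,\operatorname{sign}(U_t)\,\mathbf 1\{|U_t|>1/2\}.$$
Write $h^S=\prod_{t\in S}h_t$, and define $y^S$ and $X^S$ similarly. The products $h^S$ are orthonormal, and
$$\mathbb E[y^Ah^S]=\mathbf 1\{S\subset A\}\,2^{-|S|/2}\,\mathbb EX^{A\setminus S}.$$
With $\kappa_S=\kappa(x,(X_t)_{t\in S})$, the moment–cumulant recursion reads
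$$\mathbb E[xy^A]=\mathbb E[xX^A]=\sum_{S\subset A}\kappa_S\,\mathbb EX^{A\setminus S}.$$
Since $y_t^2=1$, we may take $f$ multilinear. Then
$$\mathbb E[xf]=\sum_{|S|\le D}2^{|S|/2}\kappa_S\,\mathbb E[fh^S]\le\Big(\sum_{|S|\le D}2^{|S|}\kappa_S^2\Big)^{1/2}(\mathbb Ef^2)^{1/2}$$
by the Cauchy–Schwarz and Bessel inequalities. Expanding $\mathbb E(f-x)^2$ and minimizing over $\mathbb Ef^2$ gives the claim. ∎
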